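# Termwise quadratization is asymptotically optimal in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract** A polynomial in binary variables with $t$ terms of degree at most $d\ge 3$ can be quadratized term by term with $t(\lceil\log d\rceil-1)$ auxiliary variables. This number is known to be optimal for one positive term. We prove that it is asymptotically optimal for any number of terms: every quadratization of a sum of $t$ positive monomials of degree $d$ on disjoint sets of variables has at least $(1-o(1))\,t\log d$ auxiliary variables, where the error tends to zero as $d\to\infty$, uniformly in $t$. No assumption is made on the form or on the coefficients of the quadratization. This determines asymptotically the worst-case cost of quadratizing $t$ terms of degree at most $d$ when the number of original variables is unrestricted. The bound also holds for quadratic penalties of $t$ disjoint clauses of width $d$. Such additivity is not a general property of quadratizations: we give symmetric Boolean functions of $n$ variables that need $\log n-O(1)$ auxiliary variables each, while any fixed number of them, on disjoint variables, can be quadratized together with $\log n+O(1)$.

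**Keywords** pseudo-Boolean functions · quadratic binary optimization · auxiliary variables · direct sums · lower bounds

**Mathematics Subject Classification** 90C09 · 90C20 · 68Q17

## 1 Introduction.

A standard way to minimize a function $f:\{0,1\}^n\to\mathbb R$ of high degree is to trade degree for dimension, and then to use one of the many methods available for quadratic binary problems (see [1,5]). The following notion describes this exchange.

**Definition 1** A *quadratization* of $f$ with $m$ *auxiliary variables* is a real polynomial $g(x,y)$ of degree at most two such that
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n .$$
We write $Q(f)$ for the smallest possible value of $m$.

Usually $f$ is given as a list of monomials, and the simplest procedure is the *termwise* one, in which every monomial receives its own auxiliary variables. One variable suffices for a negative monomial [10]. For a positive monomial of degree $d$, Rosenberg's substitution [18] uses $d-2$ variables and Ishikawa's formula [12] uses $\lfloor (d-1)/2\rfloor$. Boros, Crama and Rodríguez-Heck [3] proved that the exact number is $\lceil\log d\rceil-1$. Hence a polynomial $f$ with $t$ terms of degree at most $d$, where $d\geq3$, satisfies
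$$Q(f)\le t\,(\lceil\log d\rceil-1). \tag{1}$$

The lower bound of [3] shows that no termwise procedure improves on (1). It leaves open whether one should proceed termwise at all. Terms that overlap can share auxiliary variables [4,8], and $O(n^{d/2})$ auxiliary variables suffice for all polynomials of fixed degree $d$ in $n$ variables [1]. As we show in Section 4, even functions with no variable in common can share almost all of their auxiliary variables. It is therefore conceivable that a global procedure could always pay the logarithmic cost only once, and use about $t+\log d$ variables.

The lower bound techniques known to us do not exclude this. The dimension argument of Anthony et al. [1] compares the number of coefficients of $f$ with that of $g$, so it gives nothing for polynomials with few terms. The degree argument of [3] never gives more than $\log n$. Friedl et al. [11] recently found a fooling set lemma that gives linear lower bounds for several explicit constraints. For $t$ disjoint clauses of width at least three it gives the bound $t$, and no more, whatever the width (see Section 5).

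We prove that no procedure improves on (1) by a constant factor in the worst case, as $d$ grows. Precisely, if $f$ is a sum of $t$ positive monomials of degree $d\ge4$ on disjoint sets of variables, then
$$Q(f)\ \ge\ t\left(\log d-16(\log d)^{3/4}(\log\log d)^{1/4}\right). \tag{2}$$
The proof uses only the zero set of $f$. It therefore also shows that binary slack variables, the usual device for writing inequalities as quadratic penalties [13], are asymptotically optimal for systems of long disjoint clauses or of disjoint cardinality constraints with large right-hand sides. The constants in (2) make it informative only for very large $d$. Its point is that the leading term is sharp and that $t$ is arbitrary.

Section 2 fixes the notation and summarizes the results. Section 3 proves (2) and derives its consequences. Section 4 gives two constructions in which sharing does occur. Section 5 adds lower bounds that are better when $t$ or $d$ is small.

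## 2 Definitions, notations and summary of contributions.

Logarithms are in base 2. We write $[n]=\{1,\dots,n\}$, $|x|$ for the number of ones of $x$, and $\bar x$ for its complement. For $d\ge4$, let
$$\Delta(d)=16(\log d)^{3/4}(\log\log d)^{1/4},$$
so that $\Delta(d)=o(\log d)$. Let $Q(t,d)$ be the maximum of $Q(f)$ over all polynomials with at most $t$ terms of degree at most $d$, in any number of variables.

Fixing variables does not increase $Q(f)$. Complementing variables, or adding a quadratic polynomial, does not change it. A vector $y$ that minimizes $g(x,\cdot)$ over $\{0,1\}^m$ is called a *witness* of $x$.

**Definition 2 Penalties.** A *penalty* for a set $S\subseteq\{0,1\}^n$ is a polynomial $g(x,y)$ of degree at most two, nonnegative on $\{0,1\}^{n+m}$, such that $\min_y g(x,y)=0$ if and only if $x\in S$.

**Definition 3 Disjoint clauses.** Partition the variables into *blocks* $B_1,\dots,B_t$ of sizes $d_1,\dots,d_t$. Then $C(d_1,\dots,d_t)$ is the set of binary vectors that have a one in every block.

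If $g(x,y)$ is a quadratization of $\sum_j a_j\prod_{v\in B_j}x_v$ with all $a_j>0$, then $g(\bar x,y)$ is a penalty for $C(d_1,\dots,d_t)$. So it suffices to prove lower bounds for these penalties.

**Definition 4 Symmetric and ZERO UNTIL $k$ functions.** The EXACT $k$-OUT-OF-$n$ function is the indicator of $|x|=k$. For $p\ge2$, the MODULAR function $\mathrm{mod}_p$ is $0$ if $p$ divides $|x|$, and $1$ otherwise. Following [3], a function is ZERO UNTIL $k$ if it vanishes whenever $|x|<k$ and is positive at some point with $|x|=k$.

Table 1 lists the main bounds. In every row, the $t$ summands depend on disjoint sets of variables.

**Table 1** Number of auxiliary variables for a sum of $t$ functions.

| Summands | Lower bound | Upper bound |
|---|---|---|
| Positive monomials of degree $d\ge4$ | $t(\log d-\Delta(d))$, and $t(\log d-3\log t-2\log\log d-1)$ | $t(\lceil\log d\rceil-1)$ (see [3]) |
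| Monomials of degree 3 or 4 | $t$ (using [11]) | $t$ (see [3,10]) |
| EXACT $k$-OUT-OF-$n$, $n\ge4$ | $t(\log n-1-\Delta(n))$ | $t\lceil\log n\rceil$ (see [3]) |
| MODULAR in $n$ variables, pairwise coprime moduli $p_1<\dots<p_t$ | $\log(n/p_1)-1$ | $\lceil\log(tn+1)\rceil+\sum_jp_j$ |

The proof of (2) has three steps. We first split the variables into many parts, each of which takes a small share of every block. If there are too few auxiliary variables, then one witness serves a large product set, on which the parts do not interact (Section 3.1). Inside this product set we find a smaller one in which each part can turn many blocks on and off independently (Section 3.2). On this set, a witness must single out, for each block to be satisfied, a part that satisfies it. Finally, we show that these choices accumulate when witnesses are added as vectors, and that a sum of short binary vectors cannot carry so much information (Section 3.3).

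## 3 Lower bounds.

### 3.1 Product sets with a common witness.

The first lemma is a known consequence of duality for the transportation problem (see [2], and [6] for a tropical version). We include its short proof.

**Lemma 1** *Let $\Omega$ and $Y$ be nonempty finite sets and let $u:\Omega\times Y\to\mathbb R$. There is a function $\theta:Y\to\mathbb R$ such that every $y\in Y$ minimizes $u(a,\cdot)+\theta(\cdot)$ for at least $|\Omega|/|Y|$ elements $a\in\Omega$.*

*Proof* Minimize $\sum_{a,y}u(a,y)\pi(a,y)$ subject to
$$\pi\ge0,\qquad \sum_y\pi(a,y)=1\ \ (a\in\Omega),\qquad \sum_a\pi(a,y)=|\Omega|/|Y|\ \ (y\in Y).$$
Let $\pi$ be optimal. By duality there are functions $\alpha$ and $\theta$ with $\alpha(a)\le u(a,y)+\theta(y)$ for all $a,y$, and with equality whenever $\pi(a,y)>0$. So $y$ minimizes $u(a,\cdot)+\theta(\cdot)$ whenever $\pi(a,y)>0$. Since $\pi\le1$, for each $y$ this happens for at least $|\Omega|/|Y|$ elements $a$. □

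By the pigeonhole principle, some witness serves a fraction $2^{-m}$ of all inputs. The next theorem gives a product set with this density on every side, however many sides there are.

**Theorem 1** *Let $g(x,y)$ be quadratic, with $y\in\{0,1\}^m$. Partition the $x$ variables into parts $V_1,\dots,V_r$, and let $\Omega_i\subseteq\{0,1\}^{V_i}$ be nonempty. There are a vector $y^*$ and sets $A_i\subseteq\Omega_i$ with*
$$|A_i|\ge2^{-m}|\Omega_i|\qquad(i\in[r])$$
*such that $y^*$ is a witness of every $x\in A_1\times\dots\times A_r$.*

*Proof* Let $x^i$ be the restriction of $x$ to $V_i$. Since $g$ is quadratic, we can write
$$g(x,y)=q(x)+\rho(y)+\sum_{i=1}^r u_i(x^i,y).$$
For $i<r$, let $\theta_i$ be given by Lemma 1 for $u_i$ on $\Omega_i\times\{0,1\}^m$. Put $\theta_r=\rho-\sum_{i<r}\theta_i$. By the pigeonhole principle, some $y^*$ minimizes $u_r(a,\cdot)+\theta_r(\cdot)$ for at least $2^{-m}|\Omega_r|$ elements $a\in\Omega_r$.

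For each $i\in[r]$, let $A_i$ be the set of $a\in\Omega_i$ for which $y^*$ minimizes $u_i(a,\cdot)+\theta_i(\cdot)$. These sets have the required sizes. If $x$ belongs to their product, then $y^*$ minimizes every summand of
$$g(x,y)-q(x)=\sum_{i=1}^r\bigl(u_i(x^i,y)+\theta_i(y)\bigr).\qquad\square$$

We use Theorem 1 together with the following observation, which allows us to translate the product set.

*Remark 1* Let $g(x,w)$ be quadratic, and fix vectors $w^*$ and $e$. The polynomial $g(x-e,w)-g(x,w^*)$ has no term of degree two in $x$. Hence there are a function $\rho$ and affine functions $c_v$ such that, for all $w$,
$$g(x-e,w)=\rho(w)+\sum_v c_v(w)\,x_v\qquad\text{whenever }g(x,w^*)=0. \tag{3}$$

### 3.2 Cubes in a random projection.

Let $\Sigma=\{0,\dots,d-1\}$ with $d\ge2$, let $A\subseteq\Sigma^t$, and let $J\subseteq[t]$. A *$J$-cube of $A$* is a product $K=\prod_{j\in J}K_j$, with $|K_j|\in\{1,2\}$, that is contained in the projection of $A$ onto the coordinates in $J$. Its *dimension* is the number of factors of size two. A nonempty set has exactly one $\emptyset$-cube. Let $\kappa_J(A)$ be the largest dimension of a $J$-cube of $A$.

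Sauer–Shelah type lemmas show that a large set has a large cube for some $J$ (see [16]). We need one $J$ that works for many sets at once, so we choose it at random. The induction below is a weighted form of the counting arguments of Pajor [17] and of Mendelson and Vershynin [14].

**Lemma 2** *Let $0<\varepsilon\le1$ and $|A|\ge d^{\varepsilon t}$. If $J$ contains each element of $[t]$ independently with probability $\varepsilon/4$, then*
$$\mathbb E\,\kappa_J(A)\ge\varepsilon^2t/8 .$$

*Proof* Put $\delta=\varepsilon/4$ and $\lambda=d^{1/\delta}$. Let $N_J(A)$ be the sum of $\lambda^{\dim K}$ over all $J$-cubes $K$ of $A$. We claim that every nonempty $A\subseteq\Sigma^t$ satisfies
$$\mathbb E\log N_J(A)\ge\log|A|. \tag{4}$$
For $t=0$ both sides are zero. Let $t\ge1$, put $A_b=\{a\in\Sigma^{t-1}:(a,b)\in A\}$, and condition on $J'=J\setminus\{t\}$.

Consider the products $K$ that are $J'$-cubes of at least one $A_b$, and let $\mu(K)$ be the number of such $b$. Summing over these $K$, define
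$$W=\sum_K\lambda^{\dim K},\qquad \bar\mu=\frac1W\sum_K\mu(K)\lambda^{\dim K}.$$
Then $1\le\bar\mu\le d$ and $W\bar\mu=\sum_bN_{J'}(A_b)$.

If $t\notin J$, then $N_J(A)\ge W$. If $t\in J$, every $K$ can be extended by one or by two of its $\mu(K)$ values of $b$. Therefore
$$N_J(A)=\sum_K\lambda^{\dim K}\left(\mu(K)+\lambda\binom{\mu(K)}2\right)\ge W\bigl(\bar\mu+\lambda(\bar\mu-1)\bigr)\ge W\bar\mu^{1/\delta}.$$
The last inequality holds for $\bar\mu=1$ and for $\bar\mu=d$, and hence between them by convexity. Combining the two cases gives
$$\mathbb E[\log N_J(A)\mid J']\ge\log(W\bar\mu)=\log\sum_bN_{J'}(A_b).$$
By concavity of the logarithm, the right-hand side is at least
$$\log|A|+\sum_{b:\,A_b\ne\emptyset}\frac{|A_b|}{|A|}\log\frac{N_{J'}(A_b)}{|A_b|}.$$
By induction, every term of this sum has nonnegative expectation. This proves (4).

There are at most $d^{2|J|}$ $J$-cubes, so $N_J(A)\le d^{2|J|}\lambda^{\kappa_J(A)}$. Thus (4) yields $\varepsilon t\le2\delta t+\mathbb E\,\kappa_J(A)/\delta$, which is the assertion. □

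### 3.3 Sums of witnesses.

Let $J_1,\dots,J_r\subseteq[t]$. For every $i\in[r]$ and $T\subseteq J_i$, let $\varphi_i(T,\cdot)$ be an affine function on $\mathbb R^M$. For $w\in\mathbb R^M$, define
$$F_i(w)=\{T\subseteq J_i: T\text{ minimizes }\varphi_i(\cdot,w)\},\qquad P_i(w)=\bigcap_{T\in F_i(w)}T.$$
Thus $P_i(w)$ consists of the elements that $w$ forces into the $i$-th set.

As in coin-weighing arguments [9], the next proof rests on the fact that a sum of $h$ binary vectors of length $M$ takes at most $(h+1)^M$ values. We use the basic properties of entropy $H$ and mutual information $I$ (see [7]).

**Lemma 3** *Assume that for every choice of sets $T_i\subseteq J_i$, $i\in[r]$, there is a vector $w\in\{0,1\}^M$ such that*
$$T_i\in F_i(w)\ \text{ for all }i,\qquad\text{and}\qquad\bigcup_iP_i(w)=\bigcup_iT_i. \tag{5}$$
*Let $h\ge1$ be an integer, and assume that $s$ elements of $[t]$ each belong to at least $4^h$ of the sets $J_i$. Then*
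$$M\log(h+1)\ge h^2s/3.$$

*Proof* Fix a rule that selects a vector satisfying (5) for each tuple of sets. Let $T_i$ contain each element of $J_i$ with probability $2^{-h}$. Give each $i$ a level $\tau_i$, with $\Pr(\tau_i=k)=2^{-k}$ for $k\ge1$. All these choices are independent.

For $k\in[h]$, let $R_k=\{i:\tau_i\ge k\}$. Let $w^k$ be the vector selected for the tuple whose $i$-th entry is $T_i$ if $i\in R_k$, and $\emptyset$ otherwise. Put $S_k=w^1+\dots+w^k$ and $S_0=0$.

In the first two steps the levels are fixed. We write $X_k=(T_i:\tau_i=k)$ and $X_{>k}=(T_i:\tau_i>k)$.

1. *The sum $S_k$ carries information about $X_k$.* Let $\tau_i=k$. The set $T_i$ minimizes each of the functions $\varphi_i(\cdot,w^1),\dots,\varphi_i(\cdot,w^k)$, and their average is $\varphi_i(\cdot,S_k/k)$. Hence $F_i(S_k/k)=\bigcap_{l\le k}F_i(w^l)$, and
$$P_i(w^k)\subseteq P_i(S_k/k)\subseteq T_i .$$
So the condition $S_k=\sigma$ confines $X_k$ to the event that $T_i\supseteq P_i(\sigma/k)$ for all $i$ of level $k$. The unconditional probability of this event is $2^{-h\sum_{i:\tau_i=k}|P_i(\sigma/k)|}$. A distribution supported on an event of probability $\beta$ has relative entropy at least $\log(1/\beta)$ with respect to the unconditional one. Averaging over $\sigma$, we obtain
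$$I(S_k;X_k)\ge h\;\mathbb E\sum_{i:\,\tau_i=k}|P_i(w^k)|. \tag{6}$$

2. *These amounts of information add up.* The vector $w^k$ is a function of $X_{>k-1}=(X_k,X_{>k})$, and $X_k$ is independent of $X_{>k}$. Therefore
$$\begin{aligned}H(S_k\mid X_{>k})&=I(S_k;X_k\mid X_{>k})+H(S_k\mid X_{>k-1})\\&\ge I(S_k;X_k)+H(S_{k-1}\mid X_{>k-1}).\end{aligned}$$
Since $S_h\in\{0,\dots,h\}^M$, summing over $k$ and using (6) gives
$$M\log(h+1)\ge h\sum_{k=1}^h\mathbb E\sum_{i:\,\tau_i=k}|P_i(w^k)|. \tag{7}$$

3. *Average (7) over the levels.* Given $R_k$ and all the sets $T_i$, the vector $w^k$ is determined, and each $i\in R_k$ has level $k$ with probability $1/2$. Also, $P_i(w^k)=\emptyset$ for $i\notin R_k$. So (5) gives
$$\mathbb E\sum_{i:\,\tau_i=k}|P_i(w^k)|=\frac12\,\mathbb E\sum_{i\in R_k}|P_i(w^k)|\ge\frac12\,\mathbb E\Bigl|\bigcup_{i\in R_k}T_i\Bigr|.$$
Since $k\le h$, each of the $s$ given elements lies in this union with probability at least
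$$1-(1-2^{1-k-h})^{4^h}\ge1-\exp(-2)>2/3.$$
Hence each of the $h$ summands in (7) is at least $s/3$ on average. □

### 3.4 Disjoint clauses and sums of positive monomials.

We can now prove the main result.

**Theorem 2** *Let $t\ge1$, $d\ge4$ and $1\le d_1,\dots,d_t\le d$. If $C(d_1,\dots,d_t)$ has a penalty with $m$ auxiliary variables, then*
$$m\ge\sum_{j=1}^t\log d_j-t\,\Delta(d).$$

*Proof* Put
$$L=\log d,\qquad h=\lceil3L^{3/4}(\log L)^{1/4}\rceil,\qquad r=8^h,\qquad\varepsilon=h/L.$$
Then $h\ge4$, $4h\le\Delta(d)$, and
$$h^4\ge81L^3\log L. \tag{8}$$
Assume for a contradiction that $g$ is a penalty with $m\le\sum_j\log d_j-4ht$. It follows that $4h\le L$ and that $M:=m+t\le tL$.

1. *A product set of zeros.* Let $\ell_j=\lceil d_j/r\rceil$, so that $r(\ell_j-1)\le d_j-1$. In block $B_j$ select one variable $z_j$, called its *switch*, and $r$ disjoint ordered *segments* $V_{1j},\dots,V_{rj}$ of $\ell_j-1$ other variables each. Fix the remaining variables to zero. From now on $x$ denotes the segment variables. We write the penalty as $g(x,w)$, where $w=(y,z)\in\{0,1\}^M$.

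   Let $V_i=\bigcup_jV_{ij}$. Let $\Omega_i$ be the set of binary vectors on $V_i$ in which the ones precede the zeros within every segment. By counting the ones in each segment, we identify $\Omega_i$ with $\prod_j\{0,\dots,\ell_j-1\}\subseteq\Sigma^t$. We have
$$|\Omega_i|\ge r^{-t}\prod_jd_j\ge2^{m+ht}.$$
When all switches equal one, every $x$ satisfies the clauses. So Theorem 1, applied with $z=\mathbf 1$, gives a vector $w^*=(y^*,\mathbf 1)$ and sets $A_i\subseteq\Omega_i$ such that
$$|A_i|\ge2^{ht}=d^{\varepsilon t},\qquad g(x,w^*)=0\ \text{ for all }x\in A_1\times\dots\times A_r. \tag{9}$$

2. *Cubes over a common set of blocks.* By Lemma 2 and linearity of expectation, some $J\subseteq[t]$ satisfies $\sum_i\kappa_J(A_i)\ge\varepsilon^2rt/8$. For each $i$, choose a $J$-cube $\prod_{j\in J}K_{ij}$ of $A_i$ of largest dimension. Put $b_{ij}=\min K_{ij}$ and $J_i=\{j\in J:|K_{ij}|=2\}$.

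   Let $s$ be the number of indices $j$ that belong to at least $\varepsilon^2r/16$ of the sets $J_i$. Then $\varepsilon^2rt/8\le\sum_i|J_i|\le sr+\varepsilon^2rt/16$, so
$$s\ge\varepsilon^2t/16. \tag{10}$$
By (8), $h^22^h\ge h^4\ge16L^2$. This means that
$$\varepsilon^2r/16\ge4^h. \tag{11}$$

   For each $T\subseteq J_i$, choose a point $x^i(T)\in A_i$ whose number of ones in $V_{ij}$ exceeds $b_{ij}$ for $j\in T$, and equals $b_{ij}$ for $j\in J\setminus T$. For a tuple $\mathbf T=(T_1,\dots,T_r)$, write $x(\mathbf T)=(x^1(T_1),\dots,x^r(T_r))$.

3. *Translation.* Let $e$ be the binary vector whose ones are the first $b_{ij}$ positions of $V_{ij}$, for $i\in[r]$ and $j\in J$. The vector $x(\mathbf T)-e$ is binary. For $j\in J$, it has a one in block $j$ if and only if $j\in\bigcup_iT_i$. By (9) and Remark 1,
$$g(x(\mathbf T)-e,w)=\rho(w)+\sum_{i=1}^r\varphi_i(T_i,w), \tag{12}$$
where $\varphi_i(T,w)=\sum_{v\in V_i}c_v(w)\,x^i(T)_v$ is affine in $w$.

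   We check that these functions satisfy (5). Given $\mathbf T$, let $U=\bigcup_iT_i$. Set $z_j=0$ for $j\in U$ and $z_j=1$ otherwise. The vector $(x(\mathbf T)-e,z)$ satisfies all clauses. Let $y$ be one of its witnesses, and let $w=(y,z)$.

   For this $w$, expression (12) is nonnegative on all tuples and vanishes at $\mathbf T$. Its zeros are therefore its minimizers, and these form the set $F_1(w)\times\dots\times F_r(w)$. In particular $T_i\in F_i(w)$, and so $P_i(w)\subseteq T_i$.

   Suppose that some $j\in U$ lies in no $P_i(w)$. Then we can choose, for every $i$, a set $T_i'\in F_i(w)$ that avoids $j$. The penalty vanishes at $(x(\mathbf T')-e,w)$, although all variables of block $j$, including its switch, are zero there. This is impossible, so (5) holds.

4. *Conclusion.* By (10), (11) and Lemma 3,
$$tL\log(h+1)\ge M\log(h+1)\ge\frac{h^2}{3}\cdot\frac{\varepsilon^2t}{16}=\frac{h^4t}{48L^2}.$$
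Since $h+1\le L$, we obtain $h^4\le48L^3\log L$. This contradicts (8). □

Theorem 2 implies (2). Together with (1), it determines the worst case asymptotically.

**Corollary 1** *For all $t\ge1$ and $d\ge4$,*
$$t(\log d-\Delta(d))\le Q(t,d)\le t(\lceil\log d\rceil-1).$$
*In particular, $Q(t,d)/(t\log d)\to1$ as $d\to\infty$, uniformly in $t$.*

The terms need not be disjoint, provided that each has enough variables of its own.

**Corollary 2** *Let $f$ be the sum of a quadratic polynomial and of $t$ positive monomials of degree at most $d$, where $d\ge4$. Assume that the $j$-th monomial has $k_j\ge1$ variables that occur in none of the other $t-1$ monomials. Then $Q(f)\ge\sum_j\log k_j-t\Delta(d)$.*

*Proof* Subtract the quadratic polynomial, fix all shared variables to one, and apply Theorem 2. □

So the termwise procedure is asymptotically optimal for every such polynomial in which $\min_j k_j\ge d^{1-o(1)}$. Next, the bound $\lceil\log k\rceil-1$ proved in [3] for ZERO UNTIL $k$ functions is asymptotically additive.

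**Corollary 3** *Let $f_1,\dots,f_t$ depend on disjoint sets of variables. If $f_j$ is ZERO UNTIL $k_j$, where $1\le k_j\le d$ and $d\ge4$, then*
$$Q(f_1+\dots+f_t)\ge\sum_j\log k_j-t\Delta(d).$$
*If instead every $f_j$ is an EXACT $k$-OUT-OF-$n$ function, with $0\le k\le n$ and $n\ge4$, then $Q(f_1+\dots+f_t)\ge t(\log n-1-\Delta(n))$.*

*Proof* Take a point of weight $k_j$ at which $f_j$ is positive, and fix the variables outside its support to zero. This turns $f_j$ into a positive monomial of degree $k_j$. For the second statement, complement the variables if necessary so that $k\ge n/2$. □

Finally, the usual penalty for a constraint $|x|\le k$ uses $\lceil\log(k+1)\rceil$ slack bits. For disjoint constraints with a large common right-hand side, only a vanishing fraction of these bits can be saved.

**Corollary 4** *Let $B_1,\dots,B_t$ be disjoint sets of more than $k$ variables each, where $k\ge3$. Every penalty for the system $\sum_{v\in B_j}x_v\le k$, $j\in[t]$, has at least $t(\log(k+1)-\Delta(k+1))$ auxiliary variables.*

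*Proof* In each block, fix all but $k+1$ variables to zero and complement the others. We obtain a penalty for $C(k+1,\dots,k+1)$. □

## 4 Upper bounds.

This section shows that Theorem 2 does not follow from a general additivity principle. Both constructions use the classical aggregation of congruences. Let $p_1,\dots,p_t\ge2$ be pairwise coprime, let $D=\prod_jp_j$, and let $n_1,\dots,n_t$ be integers. Then
$$p_j\ \text{ divides }\ \sum_{i=1}^t\frac D{p_i}\,n_i\qquad\text{if and only if}\qquad p_j\ \text{ divides }\ n_j. \tag{13}$$
In this section $x^j$ denotes the vector of variables of the $j$-th block.

### 4.1 Sums of MODULAR functions.

**Theorem 3** *The function $\mathrm{mod}_p$ of $n\ge1$ variables satisfies $Q(\mathrm{mod}_p)\ge\log(n/p)-1$. On the other hand, if $p_1,\dots,p_t$ are pairwise coprime and $x^1,\dots,x^t$ are disjoint blocks of $n$ variables, then $f=\sum_j\mathrm{mod}_{p_j}(x^j)$ satisfies*
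$$Q(f)\le\lceil\log(tn+1)\rceil+\sum_jp_j.$$

*Proof* The lower bound follows the degree argument of [3]. If $g$ is a quadratization of $\mathrm{mod}_p$ with $m$ auxiliary variables, then $\prod_yg(x,y)$ has degree at most $2^{m+1}$. It is zero when $p$ divides $|x|$ and positive otherwise. Its average over the points of a given weight is a polynomial in that weight, of degree at most $2^{m+1}$ (see [15]). This polynomial is positive at $1$ and has at least $\lfloor n/p\rfloor+1$ roots. Hence $2^{m+1}\ge n/p$.

For the upper bound, introduce binary variables $v_{jc}$ for $j\in[t]$ and $0\le c<p_j$, and a nonnegative integer $k$ written with $\lceil\log(tn+1)\rceil$ bits. Let
$$g=\sum_j(1-v_{j0})+t\sum_j\Bigl(1-\sum_cv_{jc}\Bigr)^2+t\Bigl(\sum_j\frac D{p_j}\Bigl(|x^j|-\sum_cc\,v_{jc}\Bigr)-Dk\Bigr)^2 .$$
If some square is nonzero, then $g\ge t\ge f(x)$. If all squares vanish, then by (13) the variables $v_{jc}$ indicate the residue of $|x^j|$ modulo $p_j$, and $g=f(x)$. The second case occurs for the true residues and $k=\sum_j\lfloor|x^j|/p_j\rfloor$. □

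For fixed moduli, the sum thus costs the same as any one of its summands, up to an additive constant.

### 4.2 Sums of positive monomials as minima of few quadratics.

A quadratization with $m$ auxiliary variables expresses $f$ as the minimum of $2^m$ quadratic polynomials in $x$, all with the same terms of degree two. The lower bound for one monomial in [3] uses nothing more than this, and neither does Theorem 1. The next result shows that this information alone cannot give much more than half of (2) when $t$ is large and fixed.

**Theorem 4** *Let $d\ge4$, and assume that $[\sqrt d,2\sqrt d]$ contains $t$ distinct primes, as it does for fixed $t$ and large $d$. Then the sum of $t$ disjoint monomials of degree $d$ with coefficient one is the minimum of at most $(td+1)^2(6\sqrt d)^t$ quadratic polynomials with the same terms of degree two.*

*Proof* After complementing the variables, the function $f$ counts the blocks that are zero. Let $p_1,\dots,p_t$ be the primes, and put $S(x)=\sum_j(D/p_j)|x^j|$, so that $0\le S(x)\le tdD$.

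For $U\subseteq[t]$, let $D_U=\prod_{j\in U}p_j$. A *transversal* of $U$ consists of one variable from each block in $U$. If $|x^j|\ge p_j$ for all $j\in U$, then $x$ equals one on a uniformly random transversal with probability at least $D_U/d^{|U|}$. Draw $\lceil td\cdot d^{|U|}/D_U\rceil$ transversals independently. They all fail for a given such $x$ with probability at most $\exp(-td)<2^{-td}$. So there is a family $\mathcal H_U$ of at most $(td+1)d^{|U|}/D_U$ transversals such that every such $x$ equals one on some member.

For disjoint sets $Z,U\subseteq[t]$, for $H\in\mathcal H_U$, and for each integer $c\in[0,tdD]$ with $\{j:p_j\text{ divides }c\}=Z\cup U$, take the polynomial
$$|Z|+t\,(S(x)-c)^2+t\sum_{v\in H}(1-x_v).$$
If one of the last two terms is nonzero, its value is at least $t\ge f(x)$. Otherwise, by (13), all zero blocks belong to $Z$, so its value is again at least $f(x)$. Equality holds when $c=S(x)$, $Z$ is the set of zero blocks, and $H$ is suitably chosen.

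There are $3^t$ pairs $(Z,U)$, and for each of them at most $(td+1)D/D_U$ values of $c$. Since $D_U^2\ge d^{|U|}$ and $D\le(2\sqrt d)^t$, the count follows. □

The logarithm of this number is $(t/2+2)\log d+O(t)$. The proof of Theorem 2 gets past this obstacle in Lemma 3, which uses that the linear terms depend affinely on the witness.

## 5 Further lower bounds.

When $t$ is small compared with $d$, a rank argument can replace Lemmas 2 and 3. It gives a smaller error term.

**Theorem 5** *For $d\ge4$, every penalty for $t$ disjoint clauses of width $d$, and hence every quadratization of a sum of $t$ disjoint positive monomials of degree $d$, has*
$$m\ge t\,(\log d-3\log t-2\log\log d-1)$$
*auxiliary variables.*

*Proof* Assume the contrary. Then $m+1\le t\log d$, so $r=t(m+1)^2+1$ is at most $2t^3(\log d)^2$, and $(d/r)^t>2^m$. Define the switches, the segments and the sets $A_i$ as in step 1 of the proof of Theorem 2, with this value of $r$. Every $A_i$ then contains two distinct points. Hence there are a block $j$ and a set $R_1\subseteq[r]$, with $|R_1|>(m+1)^2$, such that each $A_i$ with $i\in R_1$ contains two points that differ on $V_{ij}$. Call them $x^i(0)$ and $x^i(1)$, where $x^i(0)$ has fewer ones in $V_{ij}$.

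Fix one point of $A_i$ for each $i\notin R_1$. This defines a point $x(\xi)$ for every $\xi\in\{0,1\}^{R_1}$. Let $e$ agree with $x(0)$ on block $j$ and vanish elsewhere. Set $z_j=0$ and all other switches to one. By Remark 1,
$$g(x(\xi)-e,y,z)=\gamma(y)+\sum_{i\in R_1}\psi_i(y)\,\xi_i ,$$
where the $\psi_i$ are affine. This expression is nonnegative, and it vanishes for some $y$ if and only if $\xi\ne0$.

Suppose that a nonempty set $R_k\subseteq R_1$ has been defined. Some vector $y^k$ is a witness for at least $2^{|R_k|-m-1}$ of the nonzero vectors $\xi$ supported in $R_k$. Let $N_k=\{i\in R_k:\psi_i(y^k)\ne0\}$. For all these vectors $\xi$ and all $i\in N_k$, the sign of $\psi_i(y^k)$ determines $\xi_i$. So $|N_k|\le m+1$. Also $N_k\ne\emptyset$, since otherwise the expression would vanish at $\xi=0$. Put $R_{k+1}=R_k\setminus N_k$, and continue until this set is empty.

The vector $(\psi_i(y^k))_{i\in R_1}$ is nonzero on $N_k$ and zero on $R_{k+1}$. These vectors are therefore linearly independent. As the $\psi_i$ are affine, they lie in a space of dimension at most $m+1$. So the process has at most $m+1$ steps, and $|R_1|\le(m+1)^2$, a contradiction. □

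For small degrees we use the lemma of Friedl et al.

**Lemma 4 (Lemma 5.1 in [11])** *Split the variables of a set $S$ of binary vectors into two groups. Assume that there are $\ell$ pairs $(a_i,b_i)$ such that $(a_i,b_i)$ and $(a_i,\bar b_i)$ belong to $S$ for all $i$, and such that for $i\ne j$ at least one of $(a_i,b_j)$, $(a_i,\bar b_j)$, $(a_j,b_i)$, $(a_j,\bar b_i)$ does not. Then every penalty for $S$ has at least $\log\ell$ auxiliary variables.*

**Corollary 5** *A sum of $t$ disjoint monomials of degree at least three, with nonzero coefficients of any signs, needs at least $t$ auxiliary variables. Hence $Q(t,3)=Q(t,4)=t$. Moreover, there is an absolute constant $c>0$ such that*
$$c\,t\log d\le Q(t,d)\le t\log d\qquad\text{for all }t\ge1\text{ and }d\ge3.$$

*Proof* Fix variables to one so that all terms are cubic. By the identity $-x_1x_2x_3=\bar x_1x_2x_3-x_2x_3$, we may assume that all coefficients are positive. It remains to consider penalties for $C(3,\dots,3)$.

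Put the first variable of each block in the first group, and the other two in the second. In each block, independently, take $(a,b)=(0,01)$ or $(a,b)=(1,00)$. The resulting $2^t$ pairs satisfy the assumptions of Lemma 4, because mixing two different choices produces a zero block. This proves the first statement. The others follow from it, from (1) and from Corollary 1. □

*Remark 2* Lemma 4 cannot give more than $t$ for $C(d_1,\dots,d_t)$. Indeed, if $a_i$ and $a_j$ vanish on the same blocks, then all four mixed vectors satisfy the clauses. So $\ell\le2^t$.

## 6 Conclusions

When the number of original variables is unrestricted, the worst-case number of auxiliary variables for $t$ terms of degree at most $d\ge3$ is $\Theta(t\log d)$, and the leading constant tends to one as $d$ grows. The logarithmic quadratization of [3], applied to each term separately, is therefore asymptotically optimal in the worst case among all quadratizations. For positive monomials of large degree, a saving by a constant factor has to come from overlaps between the terms.

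Three questions remain open. First, we do not know whether $Q(t,d)=t(\lceil\log d\rceil-1)$ holds for all $t$ when $d\ge5$, or even whether $\Delta(d)$ can be replaced by a constant. Second, Theorem 3 needs coprime moduli, and our lower bound does not apply to parity functions. Whether a sum of $t$ disjoint parity functions of $n$ variables needs $(1-o(1))\,t\log n$ auxiliary variables is not decided here. Third, our extremal polynomials have $td$ variables, and the method does not determine the cost when the number of variables is much smaller than the number of terms.
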